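# Gradient Properties of Hard Thresholding with Coordinatewise Stepsizes

Claude

*Autonomous unpublished manuscript*

## Abstract

Damadi and Shen proved that a step of iterative hard thresholding (IHT) with a scalar stepsize $\gamma\le 1/L$ lowers a restricted strongly smooth objective by a multiple of the squared gradient on the old and new supports. We extend this property to coordinatewise stepsizes in $[\gamma/\kappa,\gamma]$, with thresholding still done by magnitude.

We first find the best constant in the one-step inequality. It improves the known constant even for $\kappa=1$, and it is positive exactly when $\gamma L<\kappa+1-\sqrt{\kappa^2+(\kappa-1)^2}$. For $\kappa>1$, time-varying stepsizes can cause cycles above this bound. In particular, restricted strong smoothness alone gives no safe stepsize when $\kappa\ge4$.

If the gradient is also Lipschitz on sparse vectors and the objective is bounded below, a cumulative descent property holds for every $\kappa$. It requires $\gamma L\le c(\kappa\mu)^{-1/4}$, where $\mu$ bounds the factor by which one coordinate's stepsize varies over time. Nonconvex examples in $\mathbb R^4$ show that this order is exact. In both safe regimes, accumulation points are HT-stable for $C^1$ objectives bounded below, when gradients are exact.

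## 1 Introduction

We consider the sparse optimization problem

$$\min f(x)\quad\text{s.t.}\quad x\in C_s:=\{x\in\mathbb R^n:\|x\|_0\le s\},\qquad 1\le s<n. \tag{1}$$

One source of such problems is the compression of neural networks. Weights there are commonly pruned by magnitude, but trained with layerwise or adaptive learning rates (Kingma & Ba, 2015). This leads to the following scheme, in which $H_s$ is the hard thresholding (HT) operator.

> **Algorithm 1** (IHT with coordinatewise stepsizes).
> Given $x^0\in C_s$, positive diagonal matrices $\Gamma_k$ and directions $g^k$, choose
> $$x^{k+1}\in H_s(x^k-\Gamma_kg^k),\qquad k=0,1,\dots$$
> Unless stated otherwise, $g^k=\nabla f(x^k)$.

Ordinary IHT has $\Gamma_k=\gamma I$. For this case, Damadi & Shen (2022, Theorem 1) showed that if $f$ is $L$-restricted strongly smooth, $\gamma L\le1$ and $y\in H_s(x-\gamma\nabla f(x))$ with $x\in C_s$, then

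$$\frac\gamma2(1-\gamma L)\,\|\nabla_{\mathcal I^x\cup\mathcal I^y}f(x)\|^2\le f(x)-f(y). \tag{2}$$

With unequal stepsizes, the gradient step and the projection use different metrics. The new point then need not minimize the quadratic upper model associated with the step. Three questions arise.

- (Q1) For which stepsizes does every step descend, and by how much?
- (Q2) When single steps can ascend, does descent still hold over many steps?
- (Q3) What can be said about the limit points?

### Summary of contributions

- Theorem 1 answers (Q1) with the optimal constant, under the same smoothness assumption as (2). It contains and strengthens (2). Theorem 2 gives cycles beyond its stepsize bound.
- Theorem 3 answers (Q2) for objectives that are bounded below and have a Lipschitz gradient on $C_s$. It allows any finite ratio between stepsizes, as well as averaged and inexact gradients. Its constants do not depend on $n$ or $s$.
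- Theorem 4 shows that the stepsize order $(\kappa\mu)^{-1/4}$ in Theorem 3 is optimal. This order is $\kappa^{-1/4}$ for stepsizes constant in time, and $\kappa^{-1/2}$ for freely varying ones.
- Corollary 1 answers (Q3) in both safe regimes, for exact gradients.

## 2 Related work

IHT goes back to Blumensath & Davies (2008). For a scalar stepsize below $1/L$, Beck & Eldar (2013) proved that accumulation points are fixed points. Attouch et al. (2013) obtained convergence of bounded sequences under the Kurdyka–Łojasiewicz property. The closest work to this paper is Damadi & Shen (2022), who proved (2) and reached the endpoint $1/L$. Their comparison of entering and leaving coordinates is our starting point.

Variable metric splitting methods allow matrix stepsizes (Frankel et al., 2015; Yun et al., 2021). They project in the metric of the gradient step. For Problem (1), this ranks the entries of a vector $z$ by $z_i^2/\gamma_i$, so it gives a different algorithm from magnitude thresholding.

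The use of two different metrics goes back to Gafni & Bertsekas (1984) for convex constraints. For sparsity constraints, Zhou et al. (2021) select the support with a scalar stepsize and use a line search. Meng & Zhao (2020; 2026) threshold Newton-type and scaled gradient steps for least squares under restricted isometry assumptions. We know of no earlier descent or stationarity theorem for Algorithm 1 with general smooth $f$ and an arbitrary stepsize ratio.

**Table 1.** Descent properties under magnitude thresholding, in the notation of Sections 3 and 4.

| Result | Objective | Stepsizes | Range of $\gamma L$ | Descent |
|---|---|---|---|---|
| Beck & Eldar (2013) | Lipschitz gradient | scalar | $<1$ | one step, by distance |
| Damadi & Shen (2022) | RSS | scalar | $\le1$ | one step, by gradient |
| Theorems 1 and 2 | RSS | ratio $\kappa<4$ | $\le\theta_\kappa$ (exact) | one step, optimal constant |
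| Theorems 3 and 4 | RLG, bounded below | any ratio | $\le c(\kappa\mu)^{-1/4}$ (exact order) | cumulative |

Two techniques are borrowed from elsewhere. Evaluating $f$ along an auxiliary sequence is the idea of perturbed iterate analysis (Mania et al., 2017). Building cycles by interpolation follows Goujaud et al. (2023) and uses a theorem of Taylor et al. (2017).

## 3 Definitions

Norms are Euclidean. We write $v_J$ and $\nabla_Jf$ for restrictions to an index set $J$, and $f_*:=\inf_{C_s}f$.

**Definition 1 (Smoothness).** A differentiable $f:\mathbb R^n\to\mathbb R$ is *$L$-restricted strongly smooth* ($L$-RSS), with $L>0$, if

$$f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\tfrac L2\|y-x\|^2\qquad\forall x,y\in C_s.$$

It has an *$L$-restricted Lipschitz gradient* (is $L$-RLG) if, in addition, $\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|$ for all $x,y\in C_s$.

Every function whose gradient is $L$-Lipschitz on $\mathbb R^n$ is $L$-RLG.

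**Definition 2 (The HT operator).** The set $H_s(z)$ consists of the vectors obtained by keeping $s$ entries of $z$ of largest magnitude and setting the others to zero. For $x\in C_s$, the symbol $\mathcal I^x$ denotes any $s$-element set containing $\operatorname{supp}(x)$. Along a sequence we fix one such set $\mathcal I_k$ for each $x^k$.

**Definition 3 (Admissible stepsizes).** Let $\gamma>0$ and $1\le\mu\le\kappa$. The matrices $\Gamma_k=\operatorname{diag}(\gamma_{k,1},\dots,\gamma_{k,n})$ are *$(\gamma,\kappa,\mu)$-admissible* if

$$\gamma/\kappa\le\gamma_{k,i}\le\gamma\quad\text{and}\quad\gamma_{k,i}\le\mu\,\gamma_{j,i}\qquad\forall i,j,k.$$

The case $\mu=1$ describes stepsizes constant in time. For $\mu=\kappa$ the second condition is automatic. The stepsizes may depend on the iterates in any way.

**Definition 4 (HT-stable point).** A point $x\in C_s$ is *HT-stable for $\tau>0$* if $x\in H_s(x-\tau\nabla f(x))$ (Beck & Eldar, 2013; Damadi & Shen, 2022). At such a point $\nabla_{\operatorname{supp}(x)}f(x)=0$.

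**Definition 5 (Nonstationary cycle).** A *nonstationary cycle* is a periodic sequence of Algorithm 1 along which $H_s$ is single-valued and $\nabla_{\operatorname{supp}(x^k)}f(x^k)\ne0$ for every $k$.

## 4 Results

All proofs are in the Appendix.

### 4.1 Gradient descent property

Define

$$\sigma(\theta,\kappa):=\kappa+1-\tfrac32\theta-\sqrt{(\kappa-1+\theta/2)^2+(\kappa-\theta)^2},\qquad
\theta_\kappa:=\kappa+1-\sqrt{\kappa^2+(\kappa-1)^2}.$$

The number $\theta_\kappa$ decreases from $1$ at $\kappa=1$ to $0$ at $\kappa=4$, and is negative afterwards.

**Theorem 1.** *Let $f$ be $L$-RSS, $0<\gamma L\le1$ and $\kappa\ge1$. Let $\Gamma$ be diagonal with entries in $[\gamma/\kappa,\gamma]$. For $x\in C_s$, $y\in H_s(x-\Gamma\nabla f(x))$ and any $\mathcal I^x,\mathcal I^y$,*

$$\frac{\sigma(\gamma L,\kappa)}{2\gamma}\,\big\|(\Gamma\nabla f(x))_{\mathcal I^x\cup\mathcal I^y}\big\|^2\le f(x)-f(y). \tag{3}$$

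*For each $\gamma L$ and $\kappa$, the constant cannot be increased. It has the same sign as $\theta_\kappa-\gamma L$.*

**Remark 1.** We have $\sigma(\theta,1)\ge1-\theta$, so (3) implies (2). The inequality between the constants is strict for $0<\theta<1$, and their ratio tends to $2$ as $\theta\uparrow1$.

Beyond $\theta_\kappa$, the algorithm may fail to approach a stationary point at all.

**Theorem 2.** *Let $\kappa>1$ and $\gamma,L>0$ with $\gamma L>\theta_\kappa$. For $n=4$ and $s=3$, there are a coercive $L$-RSS function $f\in C^\infty$ and $(\gamma,\kappa,\kappa)$-admissible stepsizes for which Algorithm 1 has a nonstationary cycle.*

### 4.2 Cumulative descent for every stepsize ratio

RSS is a one-sided condition, and the function in Theorem 2 has a rapidly changing gradient. A Lipschitz bound does not prevent ascent in a single step, as Section 5 shows. It does, however, restore descent over many steps.

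We prove this for the more general directions

$$g^k=m^k+\xi^k,\qquad m^0=\nabla f(x^0),\qquad m^k=\beta m^{k-1}+(1-\beta)\nabla f(x^k). \tag{4}$$

Here $0\le\beta<1$, and the errors $\xi^k\in\mathbb R^n$ are arbitrary. Plain gradients correspond to $\beta=0$ and $\xi^k=0$.

**Theorem 3.** *There are absolute constants $c,C>0$ with the following property. Let $f$ be $L$-RLG with $f_*>-\infty$. Run Algorithm 1 with $(\gamma,\kappa,\mu)$-admissible stepsizes and directions (4), and suppose that*

$$\gamma L\Big((\kappa\mu)^{1/4}+\frac\beta{1-\beta}\Big)\le c. \tag{5}$$

*Then, for every $N\ge1$,*

$$\sum_{k<N}\Big(\gamma\|\nabla_{\mathcal I_k\cup\mathcal I_{k+1}}f(x^k)\|^2+\frac{\|x^{k+1}-x^k\|^2}\gamma\Big)
\le C\kappa^2\Big(f(x^0)-f_*+\gamma\Big(\frac\kappa\mu\Big)^{1/4}\sum_{k<N}\|\xi^k\|^2\Big). \tag{6}$$

Inequality (6) holds along every trajectory, so it also applies when the errors are random. The dependence of (5) on both stepsize ratios is optimal.

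**Theorem 4.** *There is an absolute constant $C'$ with the following property. Let $1\le\mu\le\kappa$ and $\gamma L\ge C'(\kappa\mu)^{-1/4}$. For $n=4$ and $s=3$, there are a coercive $f$ with $L$-Lipschitz gradient and $(\gamma,\kappa,\mu)$-admissible stepsizes for which Algorithm 1, with $g^k=\nabla f(x^k)$, has a nonstationary cycle.*

**Remark 2.** For $\mu=1$ and large $\kappa$, the construction uses the constant matrix $\Gamma=\gamma\operatorname{diag}(1/\kappa,1,1,1)$. Thus, however small $\gamma L$ is, lowering the stepsize of a single coordinate far enough destroys the guarantee enjoyed by ordinary IHT.

### 4.3 HT-stable points and convergence

The next result carries Theorem 4 and Corollary 5 of Damadi & Shen (2022) over to coordinatewise stepsizes.

**Corollary 1.** *Let $f\in C^1$ with $f_*>-\infty$, and let the stepsizes be $(\gamma,\kappa,\mu)$-admissible. Assume one of the following.*

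*(i) $f$ is $L$-RSS, $g^k=\nabla f(x^k)$ and $\gamma L<\theta_\kappa$.*

*(ii) $f$ is $L$-RLG, (5) holds, $g^0$ is arbitrary, and $g^k=\beta g^{k-1}+(1-\beta)\nabla f(x^k)$ for $k\ge1$.*

*Then $f(x^k)$ converges, and every accumulation point of $(x^k)$ is HT-stable for $\gamma/\kappa$.*

*Suppose also that the sublevel sets of $f$ in $C_s$ are bounded. Then $(x^k)$ converges if the HT-stable points for $\gamma/\kappa$ are isolated or have distinct objective values. It converges with finite length if $f$ is real analytic or semialgebraic.*

**Remark 3.** Case (ii) covers full-batch Adam without bias correction, followed by magnitude pruning. Suppose $\|\nabla f\|_\infty\le B$ on $C_s$. With learning rate $\eta$ and denominator offset $\epsilon$, the stepsizes lie in $[\eta/(\epsilon+B),\eta/\epsilon]$. So the corollary applies when (5) holds with $\gamma=\eta/\epsilon$ and $\kappa=\mu=1+B/\epsilon$.

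## 5 Example

Let $s=1$, $x=(1,0)$ and $\Gamma=\operatorname{diag}(1/9,1)$. Let $f$ be any differentiable convex function with $\nabla f(x)=-(9,\,2.1)$. The gradient step gives $(2,\,2.1)$, so $y=(0,\,2.1)$. By convexity,

$$f(y)-f(x)\ge9-2.1^2=4.59.$$

The Lipschitz constant of $\nabla f$ can be arbitrarily small here. Hence the cumulative statement in Theorem 3 cannot be replaced by descent at every step.

## 6 Conclusion

Under magnitude thresholding, one-step descent survives for stepsize ratios below $4$. With a restricted Lipschitz gradient, cumulative descent survives for all ratios, and the largest safe value of $\gamma L$ has order $(\kappa\mu)^{-1/4}$. We have not optimized the absolute constants or the dependence on $\beta$. Our constructions do not provide convex objectives, so a larger range may be possible under convexity.

## A Appendix

Replacing $f,g^k,\xi^k,\Gamma_k$ by $\gamma f,\gamma g^k,\gamma\xi^k,\Gamma_k/\gamma$ leaves the iterates unchanged. We therefore take $\gamma=1$ throughout, and write $\theta$ for the rescaled smoothness constant $\gamma L$.

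Let $x\in C_s$, $z=x+w$ and $y\in H_s(z)$. Any choice of $\mathcal I^y$ indexes $s$ largest entries of $z$ in magnitude, and $y=z$ on this set. The sets $\mathcal I^x\setminus\mathcal I^y$ and $\mathcal I^y\setminus\mathcal I^x$ have equal size, and $x$ vanishes on the latter. Hence, as in Damadi & Shen (2022),

$$\|z_{\mathcal I^x\setminus\mathcal I^y}\|^2\le\|w_{\mathcal I^y\setminus\mathcal I^x}\|^2. \tag{7}$$

Extending restrictions by zero, we also have

$$y-x=w_{\mathcal I^x\cup\mathcal I^y}-z_{\mathcal I^x\setminus\mathcal I^y},\qquad\text{so}\qquad\|y-x\|\le2\|w_{\mathcal I^x\cup\mathcal I^y}\|. \tag{8}$$

### A.1 Proof of Theorem 1

*Proof.* For $m\ge1$, the number $\sigma(\theta,m)$ is the smaller eigenvalue of

$$A_m=\begin{pmatrix}2m-\theta&-(m-\theta)\\-(m-\theta)&2-2\theta\end{pmatrix}.$$

Its derivative in $m$ is $1-(a+b)/\sqrt{a^2+b^2}\le0$, where $a=m-1+\theta/2>0$ and $b=m-\theta\ge0$. With $\sigma:=\sigma(\theta,\kappa)$, it follows that $A_m\succeq\sigma I$ for $1\le m\le\kappa$. In particular, $\sigma\le2-2\theta$.

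The larger eigenvalue of $A_\kappa$ is positive, and

$$\det A_\kappa=\theta^2-2(\kappa+1)\theta+4\kappa-\kappa^2=(2-\theta)(2\kappa-\theta)-\kappa^2. \tag{9}$$

The roots of this polynomial in $\theta$ are $\theta_\kappa$ and a number at least $3$. This proves the claim about the sign.

Put $w=-\Gamma\nabla f(x)$, $m_i=1/\Gamma_{ii}\in[1,\kappa]$, $J=\mathcal I^y\setminus\mathcal I^x$ and $r=(x+w)_{\mathcal I^x\setminus\mathcal I^y}$. By RSS and (8),

$$2(f(x)-f(y))\ge\sum_{i\in\mathcal I^x}\big[(2m_i-\theta)w_i^2-2(m_i-\theta)w_ir_i-\theta r_i^2\big]+(2-\theta)\|w_J\|^2.$$

Since $2-\theta-\sigma\ge0$, inequality (7) gives

$$(2-\theta)\|w_J\|^2\ge\sigma\|w_J\|^2+(2-\theta-\sigma)\|r\|^2.$$

After $(2-\theta-\sigma)r_i^2$ is added, the $i$-th bracket becomes

$$(w_i,r_i)A_{m_i}(w_i,r_i)^\top-\sigma r_i^2\ge\sigma w_i^2.$$

This proves (3).

For optimality, let $(a,b)$ be a unit eigenvector of $A_\kappa$ for $\sigma$. Take $n=2$, $s=1$, $\Gamma=\operatorname{diag}(1/\kappa,1)$, $x=(b-a,0)$ and

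$$f(u)=-\langle(\kappa a,b),u-x\rangle+\tfrac\theta2\|u-x\|^2.$$

The gradient step gives $(b,b)$. With $y=(0,b)$, $\mathcal I^x=\{1\}$ and $\mathcal I^y=\{2\}$, both sides of (3) equal $\sigma/2$. □

### A.2 Proof of Theorem 2

*Proof.* Fix $\theta'$ with $\max(0,\theta_\kappa)<\theta'<\min(1,\theta)$. Put $\alpha=\kappa/(2\kappa-\theta')\in(0,1)$ and $P=\kappa(1-\alpha)$. By (9),

$$1-P\alpha-\tfrac{\theta'}2(\alpha^2+1)=\frac{(2-\theta')(2\kappa-\theta')-\kappa^2}{2(2\kappa-\theta')}<0.$$

The function $b\mapsto\zeta b-\theta'b^2/2$ increases on $[0,\zeta]$. So we can fix $\zeta>1$, close to $1$, such that

$$\zeta b-P\alpha\le\tfrac{\theta'}2(\alpha^2+b^2)\qquad(0\le b\le\zeta). \tag{10}$$

**The cycle.** Take a smooth $\chi:[0,1]\to[\alpha,\zeta]$ with $\chi(0)=\zeta$ and $\chi=\alpha$ on $[1/2,1]$. Let $h(\tau)=h_0+R(\cos\pi\tau,\sin\pi\tau)$. Choose $R>0$ with $\theta'R^2/8\ge P\zeta$, and then $h_0$ so that both entries of $h$ always exceed $\zeta$. Define

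$$X_0(\tau)=(\chi(\tau),0,h(\tau)),\qquad X_1(\tau)=(0,\chi(\tau),h(1+\tau)).$$

For a large integer $N\ge4$, $e\in\{0,1\}$ and $0\le k<N$, set

$$x^{eN+k}=X_e(k/N),\qquad q^{eN+k}=X_e((k+1)/N)-X_e(k/N),\qquad F_{eN+k}=-\sum_{0\le l<k}\|q^{eN+l}\|^2.$$

Let $p^k=q^k$ and $\Gamma_k=I$, with two exceptions:

$$\begin{aligned}p^{N-1}&=q^{N-1}+(P,\zeta,0,0),&\Gamma_{N-1}&=\operatorname{diag}(1/\kappa,1,1,1),\\
p^{2N-1}&=q^{2N-1}+(\zeta,P,0,0),&\Gamma_{2N-1}&=\operatorname{diag}(1,1/\kappa,1,1).\end{aligned}$$

Extend all sequences with period $2N$. At the two exceptional steps, the first two entries of $x^k+\Gamma_kp^k$ are $(1,\zeta)$ and $(\zeta,1)$. At every other step, $x^k+\Gamma_kp^k=x^{k+1}$. Thus $H_3(x^k+\Gamma_kp^k)=\{x^{k+1}\}$ for all $k$.

**The function.** Let $E_{jk}=F_k-F_j-\langle q^k,x^j-x^k\rangle$ for $0\le j,k<2N$.

- If $x^j$ and $x^k$ lie on the same curve, then $E_{jk}$ is, up to sign, a sum of $|j-k|$ terms $\langle q^l-q^k,q^l\rangle$. So $E_{jk}=O(|j-k|^2/N^3)$, while $\|x^j-x^k\|\ge2R|j-k|/N$.
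- If they lie on different curves, then $E_{jk}=O(1/N)$ and $\|x^j-x^k\|\ge\alpha$.

In both cases $|E_{jk}|\le O(1/N)\|x^j-x^k\|^2$. We claim also that

$$\langle p^k-q^k,x^j-x^k\rangle\le\tfrac{\theta'}2\|x^j-x^k\|^2.$$

By symmetry it suffices to check $k=N-1$. For $j\ge N$, the claim follows from (10). For $N/2\le j<N$, the left side is zero. For $j<N/2$, the left side is at most $P\zeta$, and $\|x^j-x^k\|\ge R/2$.

Set $Q_k(x)=F_k-\langle p^k,x-x^k\rangle+\frac\theta2\|x-x^k\|^2$. Since $\theta'<\theta$, for large $N$ we obtain $Q_k(x^j)>F_j=Q_j(x^j)$ whenever $k\ne j$. Hence $\min_kQ_k$ coincides with $Q_j$ near $x^j$.

Let $f$ be the convolution of $\min_kQ_k$ with an even, smooth probability density of sufficiently small support. Then $f$ is smooth and coercive, and $\nabla f(x^j)=-p^j$. The function $\frac\theta2\|\cdot\|^2-f$ is convex, so $f$ is $\theta$-RSS. The last two entries of $p^j$ are never both zero, so the cycle is nonstationary. □

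### A.3 Proof of Theorem 3

*Proof.* We follow each coordinate from its entry into the support until its exit. If its direction changes little in this time, it leaves with a larger magnitude than it had on entry. Inequality (7) limits the total of such growth. This lets us delete some short visits from the sequence and apply RSS to what remains.

Below, $C$ denotes absolute constants that do not depend on $c$. Let $\varepsilon\le c\le1$ be the left side of (5), and let $\rho=(\kappa/\mu)^{1/4}\ge1$. Then

$$\theta\sqrt\mu\le\rho\,\theta\sqrt\mu=\theta(\kappa\mu)^{1/4}\le\varepsilon.$$

Fix $N$. For a sequence of vectors write $\|e\|_N^2=\sum_{k<N}\|e^k\|^2$, and put $\Xi=\|\xi\|_N^2$. Set $p^k=-g^k$ and $w^k=\Gamma_kp^k$.

**Step 1: runs.** A *run* of coordinate $i$ is a maximal set of consecutive times $\{a+1,\dots,b\}\subseteq\{0,\dots,N\}$ at which $i\in\mathcal I_k$. It is *initial* if $a=-1$, and *final* if $b=N$. Its set of steps is

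$$K=\{a,\dots,b\}\cap\{0,\dots,N-1\}.$$

For fixed $i$, these sets partition $\{k<N:i\in\mathcal I_k\cup\mathcal I_{k+1}\}$. Within a run we omit $i$ and write $x_k,p_k,w_k,\gamma_k$ for the scalar entries.

Let $z_{\rm in}=w_a$, or $z_{\rm in}=0$ if the run is initial. Let $x_{\rm out}=x_b$ and $z_{\rm out}=x_b+w_b$, or let both be $0$ if the run is final. For $k\in K$, the increment $x_{k+1}-x_k$ equals $w_k$ if $k<b$, and $-x_{\rm out}$ if $k=b$. Summing (7) over the steps gives

$$\sum_{\rm runs}z_{\rm out}^2\le\sum_{\rm runs}z_{\rm in}^2. \tag{11}$$

For a run of coordinate $i$, define

$$\lambda=\inf_k\gamma_{k,i},\quad T=\Big\lceil\frac1{\theta\sqrt\lambda}\Big\rceil,\quad M=\max_K|p_k|,\quad\omega=\max_Kp_k-\min_Kp_k,\quad E=\sum_{k\in K,\,k<b}\gamma_kp_k^2.$$

Thus $1/\kappa\le\lambda\le\gamma_k\le\min(1,\mu\lambda)$. Call the run *steady* if it is neither initial nor final, $|K|\le T$ and $\omega\le M/2$. Otherwise call it *rough*.

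On a steady run, the $p_k$ have a common sign and $|p_k|\ge M/2$. Hence $|z_{\rm in}|\le|x_k|\le|z_{\rm out}|$ for $a<k\le b$, and

$$|z_{\rm out}|-|z_{\rm in}|\ge\frac{(b-a)\lambda M}2\ge\frac{(b-a)|z_{\rm in}|}{2\mu}. \tag{12}$$

Put $B=z_{\rm out}^2-z_{\rm in}^2\ge0$. Call a steady run *light* if $|z_{\rm out}|\le2|z_{\rm in}|$, and *heavy* otherwise. On a light run, (12) gives

$$\sum_{a<k\le b}x_k^2\le4(b-a)z_{\rm in}^2\le4\mu B. \tag{13}$$

On a heavy run,

$$x_{\rm out}^2\le\tfrac43B,\qquad\sum_{k\in K}(x_{k+1}-x_k)^2\le2x_{\rm out}^2\le3B. \tag{14}$$

**Step 2: an auxiliary sequence.** Obtain $u^k$ from $x^k$ by setting to zero each entry $i$ for which $k$ lies in a light run of $i$. Then $u^k\in C_s$, $u^0=x^0$ and $u^N=x^N$. The increments of $u$ agree with those of $x$ on the steps of rough and heavy runs, and vanish otherwise. Define

$$\mathcal E=\sum_{\rm rough}E,\qquad Z=\sum_{\rm steady}B+\sum_{\rm rough}x_{\rm out}^2,\qquad D=\sum_{k<N}\|u^{k+1}-u^k\|^2,$$

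$$G=\theta^{-1}\big(\|\nabla_{\mathcal I_0}f(x^0)\|^2+\|\nabla_{\mathcal I_N}f(x^N)\|^2\big),\qquad X=\mathcal E+D+G.$$

By (13), (14) and $w_k^2\le\gamma_kp_k^2$,

$$\|x-u\|_N^2\le4\mu Z,\qquad D\le\mathcal E+3Z. \tag{15}$$

Let $q^0=-\nabla f(u^0)$ and $q^k=\beta q^{k-1}-(1-\beta)\nabla f(u^k)$. Put $e^k=p^k-q^k$ and $\zeta^k=q^k+\nabla f(u^k)$.

Extend $x$ and $u$ by the value $x^0$ at negative times. The averaging in (4) and in the definition of $q$ is then convolution with the probability weights $(1-\beta)\beta^j$, $j\ge0$. It does not increase $\ell^2$ norms. The Lipschitz bound and (15) therefore give

$$\sum_{k<N}\|q^{k+1}-q^k\|^2\le\theta^2D,\qquad\|e\|_N^2\le8\theta^2\mu Z+2\Xi\le8\varepsilon^2Z+2\Xi. \tag{16}$$

Moreover, $\zeta^k=\sum_{j=1}^k\beta^{k-j+1}(\nabla f(u^j)-\nabla f(u^{j-1}))$. The Young and Cauchy–Schwarz inequalities yield

$$\|\zeta\|_N\le\frac{\beta\theta}{1-\beta}\sqrt D\le\varepsilon\sqrt D,\qquad\|\zeta^N\|^2\le\frac{\beta^2\theta^2}{1-\beta^2}D\le\theta D. \tag{17}$$

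**Step 3: the size of the direction on a run.** This step is a discrete form of Agmon's inequality. For each run put

$$\Sigma=\sum_{k\in K}(q_{k+1}-q_k)^2,\qquad\delta^2=\sum_{k\in K}e_k^2,\qquad\eta=\sqrt{T\Sigma}+2\delta.$$

If $j,k\in K$ and $|j-k|\le T$, then $|p_j-p_k|\le\eta$. In particular, $\omega\le\eta$ on a steady run. A rough run falls into one of three cases.

- If $|K|>T$, take $T+1$ consecutive steps in $K$ that include a maximizer of $|p_k|$. The first $T$ of them are less than $b$, so one of them has $p_k^2\le E/(\lambda T)$. Thus $M\le\eta+\sqrt{E/(\lambda T)}$.
- If $|K|\le T$ and the run is neither initial nor final, then $M<2\omega\le2\eta$.
- If $|K|\le T$ and the run is initial or final, then $M\le\eta+|q_0|$ or $M\le\eta+|q_N|$, respectively.

Let $M'=M$ on rough runs and $M'=\omega$ on steady runs. Since $1\le T\theta\sqrt\lambda\le2$, every run satisfies

$$M'^2\le C\Big(\frac\theta{\sqrt\lambda}Y+\delta^2\Big),\qquad Y:=E\,\mathbf 1_{\rm rough}+\frac\Sigma{\theta^2}+\frac{q_0^2\,\mathbf 1_{\rm initial}+q_N^2\,\mathbf 1_{\rm final}}\theta.$$

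By (16) and (17), $\sum_{\rm runs}Y\le CX$. Also $\sum_{\rm runs}\delta^2\le\|e\|_N^2$. Using $\lambda\ge1/\kappa$ and $\gamma_k^2\le\min(1,\sqrt{\mu\lambda})$, we obtain

$$\sum_{\rm runs}M'^2\le C(\theta\sqrt\kappa\,X+\|e\|_N^2),\qquad\sum_{\rm rough}\max_Kw_k^2\le C(\theta\sqrt\mu\,X+\|e\|_N^2). \tag{18}$$

**Step 4: the size of the discarded entries.** Inequality (11) can be written as

$$\sum_{\rm steady}B+\sum_{\rm rough}z_{\rm out}^2\le\sum_{\rm rough}z_{\rm in}^2.$$

On each run, $z_{\rm in}^2\le\max_Kw_k^2$ and $x_{\rm out}^2\le2z_{\rm out}^2+2\max_Kw_k^2$. Hence (18) gives $Z\le C(\theta\sqrt\mu X+\|e\|_N^2)$. Insert (16). For small $c$ the term $C\varepsilon^2Z$ is absorbed on the left, and we get

$$Z+\|e\|_N^2\le C(\theta\sqrt\mu\,X+\Xi),\qquad\sum_{\rm runs}M'^2\le C\rho^2(\theta\sqrt\mu\,X+\Xi). \tag{19}$$

The second bound uses (18) and $\sqrt\kappa=\rho^2\sqrt\mu$.

By (15) and (19), $X\le2\mathcal E+G+C\varepsilon X+C\Xi$. So for small $c$ there is an absolute constant $C_1$ with

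$$X\le C_1(\mathcal E+G+\Xi). \tag{20}$$

**Step 5: descent of the auxiliary sequence.** Let $W=\sum_{k<N}\langle p^k,u^{k+1}-u^k\rangle$. A rough run contributes at least $E-M|x_{\rm out}|$ to $W$. A heavy run contributes

$$\sum_{a\le k<b}(p_k-p_b)w_k\ge-\omega|x_{\rm out}|,$$

because these $w_k$ have a common sign and sum to $x_{\rm out}$. Light runs contribute nothing. By Cauchy–Schwarz, (14) and (19),

$$W\ge\mathcal E-C\Big(Z\sum_{\rm runs}M'^2\Big)^{1/2}\ge\mathcal E-C\rho(\theta\sqrt\mu\,X+\Xi)\ge\mathcal E-C\varepsilon X-C\rho\,\Xi.$$

This is where the product $\theta(\kappa\mu)^{1/4}$ enters.

For an upper bound, write $p^k=-\nabla f(u^k)+\zeta^k+e^k$. By RSS, (17) and (19),

$$\begin{aligned}W&\le f(x^0)-f(x^N)+\tfrac\theta2D+(\|\zeta\|_N+\|e\|_N)\sqrt D\\&\le f(x^0)-f(x^N)+C\sqrt\varepsilon\,X+C\sqrt{\Xi X}.\end{aligned}$$

Compare the two bounds. For small $c$, Young's inequality gives

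$$\mathcal E\le f(x^0)-f(x^N)+\frac X{4C_1}+C\rho\,\Xi.$$

By (20), this implies $\frac34\mathcal E+\frac14G\le f(x^0)-f(x^N)+\frac12G+C\rho\,\Xi$. Using (20) once more,

$$X+\Xi\le C\big(f(x^0)-f(x^N)+\tfrac12G+C\rho\,\Xi\big). \tag{21}$$

**Step 6: return to the iterates.** On a rough run, $\sum_Kp_k^2\le\kappa E+M^2$. On a steady run, (12) gives $B\ge(b-a)^2M^2/(4\kappa^2)$, and so $\sum_Kp_k^2\le8\kappa^2B$. With (19),

$$\sum_{k<N}\|p^k_{\mathcal I_k\cup\mathcal I_{k+1}}\|^2\le C\kappa^2(X+\Xi).$$

Next, $\nabla f(x^k)+p^k=(\nabla f(x^k)-\nabla f(u^k))+\zeta^k+e^k$. By (15), (17) and (19), the squared $\|\cdot\|_N$ norm of this sequence is at most $C(X+\Xi)$. Together with (8) and (21), this proves

$$\sum_{k<N}\big(\|\nabla_{\mathcal I_k\cup\mathcal I_{k+1}}f(x^k)\|^2+\|x^{k+1}-x^k\|^2\big)\le C\kappa^2\big(f(x^0)-f(x^N)+\tfrac12G+C\rho\,\Xi\big). \tag{22}$$

Finally, apply RSS to $x^k$ and $x^k-\theta^{-1}\nabla_{\mathcal I_k}f(x^k)\in C_s$. This gives $\|\nabla_{\mathcal I_k}f(x^k)\|^2\le2\theta(f(x^k)-f_*)$. Hence

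$$f(x^0)-f(x^N)+\tfrac12G\le2(f(x^0)-f_*).$$

Undoing the rescaling in (22) gives (6). □

### A.4 Proof of Theorem 4

We use the following result of Taylor et al. (2017). Suppose that finitely many triples $(x^k,v^k,F_k)$ satisfy

$$F_j-F_k-\langle v^k,x^j-x^k\rangle\ge\frac1{2\Lambda}\|v^j-v^k\|^2\qquad\forall j,k.$$

Then some convex function with $\Lambda$-Lipschitz gradient has value $F_k$ and gradient $v^k$ at each $x^k$.

**Lemma 1.** *Let $M>0$. Suppose that finitely many triples $(x^k,p^k,F_k)$ satisfy, for all $j,k$,*

$$\|p^j-p^k\|\le M\|x^j-x^k\|,\qquad|F_j-F_k+\langle p^k,x^j-x^k\rangle|\le M\|x^j-x^k\|^2.$$

*Then some coercive $f$ with $23M$-Lipschitz gradient satisfies $\nabla f(x^k)=-p^k$ for all $k$.*

*Proof.* Apply the cited result to $(x^k,\,4Mx^k-p^k,\,F_k+2M\|x^k\|^2)$. The left side of its condition is at least $M\|x^j-x^k\|^2$, and the gradients differ by at most $5M\|x^j-x^k\|$. So the condition holds with $\Lambda=13M$, giving a convex function $\varphi$. Take

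$$f=\varphi-2M\|\cdot\|^2+3M\operatorname{dist}(\cdot,\mathcal B)^2,$$

where $\mathcal B$ is a closed ball containing all the $x^k$. □

*Proof of Theorem 4.* It suffices to treat $\kappa\ge\kappa_0$, for an absolute constant $\kappa_0$. For smaller $\kappa$, the choice $C'\ge2\sqrt{\kappa_0}$ forces $\theta\ge2$. Then $\Gamma_k=I$, $f(x)=\|x-(3,3,3,0)\|^2$ and $x^0=(2,2,2,0)$ give a nonstationary cycle.

Put $t=(\kappa\mu)^{-1/4}$ and $\rho=(\kappa/\mu)^{1/4}$. We will use

$$\rho=t\sqrt\kappa,\qquad\kappa/\rho=\sqrt\kappa/t\ \ge\ \mu\rho=\sqrt\mu/t\ \ge\ \kappa^{1/4},\qquad\mu t^2\le1.$$

The symbols $\lesssim$ and $\asymp$ hide absolute constants. With $\epsilon=1/100$, set

$$l_1=\lceil\epsilon\kappa/\rho\rceil,\qquad l_2=\lceil\epsilon\mu\rho/8\rceil,\qquad l_3=\lceil\kappa/\rho\rceil,\qquad N=2l_1+2l_3,$$

$$A=\frac{\rho(l_1+1)}{2\kappa},\qquad A'=A\Big(1+\frac1{2l_2}\Big).$$

For large $\kappa_0$ we have $l_2\le\min(l_1/6,\mu\rho)$ and $A'\le\epsilon$.

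We construct $N$-periodic points $x^k=(a_k,b_k,h^k)$, with $h^k\in\mathbb R^2$, and negative gradients $p^k=(\phi_k,\psi_k,h^{k+1}-h^k)$. One period is indexed by $-l_1\le k<l_1+2l_3$. The stepsizes in this period are

$$\Gamma_0=\operatorname{diag}(1/\kappa,1,1,1),\qquad\Gamma_k=\operatorname{diag}(1/\kappa,1/\mu,1,1)\quad(k\ne0).$$

They are $(1,\kappa,\mu)$-admissible.

**The first two coordinates.** Let $\tau_l(k)=\max(0,1-|k|/l)$, so that $\sum_k\tau_l(k)=l$. Define

$$\phi_k=\rho\,\tau_{l_1}(k),\qquad\psi_k=A'\tau_{l_2}(k)-q\,\tau_{l_3}(k-l_1-l_3),$$

where

$$b_*=A'+\frac{A'}\mu\sum_{k\ge1}\tau_{l_2}(k)\le2\epsilon\rho,\qquad q=\frac{\mu b_*}{l_3}\le2\epsilon\mu t^2\le2\epsilon.$$

Start from $(a_{-l_1},b_{-l_1})=(0,0)$ and set

$$(a_{k+1},b_{k+1})=\begin{cases}(a_k+\phi_k/\kappa,\ 0),&k<0,\\(0,\ A'),&k=0,\\(0,\ b_k+\psi_k/\mu),&k>0.\end{cases}$$

The second coordinate rises to $b_*$ and then returns exactly to $0$, so the sequence is periodic. We check that each step keeps the larger in magnitude of the first two entries of $x^k+\Gamma_kp^k$.

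- For $k\le-l_2$, the second entry is zero.
- For $-l_2<k<0$, the first entry is at least $A-|k|\rho/\kappa\ge A(1-|k|/(3l_2))$. The second lies between $0$ and $\psi_k\le A(1-|k|/(2l_2))$.
- For $k=0$, the entries are $A$ and $A'>A$.
- For $0<k<l_1$, the first entry lies in $[0,\rho/\kappa]\subseteq[0,A]$, and the second is at least $A'$.
- For $k\ge l_1$, the first entry is zero.

The two entries tie only when both vanish, and then the output is still unique.

Summing over one period, for large $\kappa_0$,

$$\sum_k\phi_k(a_{k+1}-a_k)=\frac{\rho^2}\kappa\Big(\sum_{j=1}^{l_1-1}\frac{j^2}{l_1^2}-\frac{l_1-1}2\Big)=-\frac{\rho^2(l_1^2-1)}{6\kappa l_1}\in\Big[-\frac{\epsilon\rho}5,-\frac{\epsilon\rho}7\Big],$$

$$0\le\sum_k\psi_k(b_{k+1}-b_k)\le(A'+q)b_*\le6\epsilon^2\rho.$$

The total of these two sums is therefore $-W$, where $W>0$ and $W\asymp\rho$.

**The last two coordinates.** Put

$$\nu_k=t+\mu^{-1/2}\exp\big(-\operatorname{dist}(k,N\mathbb Z)/l_2\big)\le2.$$

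Since $N\asymp\sqrt\kappa/t$ and $l_2\asymp\sqrt\mu/t$, we have, with sums over one period,

$$\sum_k\nu_k^2\asymp\rho,\qquad\sum_k\nu_k\gtrsim\sqrt\kappa\ge1/t,\qquad|\nu_{k+1}-\nu_k|\lesssim\nu_k/l_2\lesssim t\nu_k.$$

Place the points $h^k$ in order around a circle of circumference $r\sum_k\nu_k$, with an arc of length $r\nu_k$ from $h^k$ to $h^{k+1}$. Then $\sum_k\|h^{k+1}-h^k\|^2=r^2H$, where $H\asymp\rho$ does not depend on $r$. Choose $r=\sqrt{W/H}\asymp1$. This gives

$$\sum_k\langle p^k,x^{k+1}-x^k\rangle=0. \tag{23}$$

Translate the circle far into the positive quadrant, so that the last two coordinates are always kept. Then $H_3(x^k+\Gamma_kp^k)=\{x^{k+1}\}$ for every $k$.

**Interpolation.** We claim that

$$\|p^{k+1}-p^k\|\lesssim t\nu_k\quad\text{for all }k,\qquad\|x^{k+1}-x^k\|\lesssim\nu_k\quad\text{for }k\notin N\mathbb Z. \tag{24}$$

For the first bound, the increments of $\phi$ are at most $\rho/l_1\lesssim t^2$. The first term of $\psi$ changes only for $|k|\le l_2$, where $\nu_k\gtrsim\mu^{-1/2}$, and its increments are $\lesssim t\mu^{-1/2}$. The increments of the second term are at most $q/l_3\lesssim t/\sqrt\kappa\le t^2$. On the circle,

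$$\|h^{k+2}-2h^{k+1}+h^k\|\lesssim|\nu_{k+1}-\nu_k|+\nu_k^2\Big/\sum_j\nu_j\lesssim t\nu_k.$$

The second bound follows from $\rho/\kappa\le t$, from $q/\mu\le t$, and from $A'/\mu\lesssim\nu_k$ for $|k|\le l_2$.

Define $F_0=0$ and $F_{k+1}=F_k-\langle p^k,x^{k+1}-x^k\rangle$. By (23), this sequence is periodic.

Take two points of the cycle, and index them as $k<j$ so that the arc from $h^k$ to $h^j$ is a shorter one. Then

$$S:=\sum_{k\le l<j}\nu_l\lesssim\|h^j-h^k\|\le\|x^j-x^k\|.$$

At most one step between $k$ and $j$ has its index in $N\mathbb Z$. By (24) and the triangle inequality, the length of that step is at most $\|x^j-x^k\|+CS$. Hence

$$\sum_{k\le l<j}\|x^{l+1}-x^l\|\lesssim\|x^j-x^k\|,\qquad\max_{k\le l\le j}\|p^l-p^k\|\lesssim t\|x^j-x^k\|.$$

It follows that

$$|F_j-F_k+\langle p^k,x^j-x^k\rangle|=\Big|\sum_{k\le l<j}\langle p^l-p^k,x^{l+1}-x^l\rangle\Big|\lesssim t\|x^j-x^k\|^2.$$

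The same estimate holds with $j$ and $k$ exchanged, because the two expressions inside the absolute values sum to $-\langle p^j-p^k,x^j-x^k\rangle$.

Lemma 1 now gives a coercive $f$ with $\nabla f(x^k)=-p^k$ and a $C't$-Lipschitz gradient, for an absolute constant $C'$. Since $h^{k+1}\ne h^k$, the cycle is nonstationary. □

### A.5 Proof of Corollary 1

*Proof.* In this proof, constants may depend on $f$ and on all parameters. Put $\zeta^k=g^k-\nabla f(x^k)$ and

$$r_k^2=\|\nabla_{\mathcal I_k\cup\mathcal I_{k+1}}f(x^k)\|^2+\|x^{k+1}-x^k\|^2+\|\zeta^k\|^2.$$

In case (i), $\zeta^k=0$, and (3) and (8) give $r_k^2\le C(f(x^k)-f(x^{k+1}))$.

In case (ii), the sequence restarted at any time $j$ has the form (4), with $\xi^k=\beta^{k-j}\zeta^j$. Moreover, $\|\zeta^{k+1}\|\le\beta(\|\zeta^k\|+\theta\|x^{k+1}-x^k\|)$, so

$$\sum_{k\ge j}\|\zeta^k\|^2\le C\Big(\|\zeta^j\|^2+\sum_{k\ge j}\|x^{k+1}-x^k\|^2\Big). \tag{25}$$

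Using Theorem 3 in case (ii), we conclude that $\sum_kr_k^2<\infty$ in both cases. RSS gives $f(x^{k+1})\le f(x^k)+Cr_k^2$. Since $f$ is bounded below on $C_s$, the values $f(x^k)$ converge to some $f_\infty$.

**Accumulation points.** Let $x^k\to x^*$ along a subsequence. We may assume that along it $\Gamma_k\to\Gamma^*$ and $\mathcal I_{k+1}=J$ is constant. Then $x^{k+1}\to x^*$ and $g^k\to\nabla f(x^*)$. Passing to the limit in Algorithm 1 gives $\operatorname{supp}(x^*)\subseteq J$, $\nabla_Jf(x^*)=0$ and

$$\Gamma^*_{jj}|\nabla_jf(x^*)|\le|x_i^*|\qquad(i\in J,\ j\notin J).$$

Since $\Gamma_{jj}^*\ge1/\kappa$, the point $x^*$ is HT-stable for $1/\kappa$.

**Convergence.** If the sublevel sets in $C_s$ are bounded, then $(x^k)$ is bounded. Its steps tend to zero, so its set $\Omega$ of accumulation points is compact and connected. Also $f=f_\infty$ on $\Omega$. Either isolation or distinct objective values then forces $\Omega$ to be a single point.

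For the last claim we adapt the usual Łojasiewicz argument (Absil et al., 2005) to the tails $R_j=\sum_{k\ge j}r_k^2$. We have

$$R_j\le C\big(|f(x^j)-f_\infty|+r_j^2\big). \tag{26}$$

In case (i) this follows by summation. In case (ii), apply (22) to the sequence restarted at $j$, let $N\to\infty$, and use (25).

The Łojasiewicz inequality states the following (see Bolte et al., 2007). If $\varphi$ is real analytic, or $C^1$ and semialgebraic, then near any point $\bar x$,

$$|\varphi(x)-\varphi(\bar x)|^\vartheta\le C\|\nabla\varphi(x)\|$$

for some $C>0$ and $\vartheta\in[1/2,1)$. Apply it to the restrictions of $f$ to the finitely many $s$-dimensional coordinate subspaces, at the points of $\Omega$ that they contain. By compactness, there are common constants $C$ and $\vartheta$ such that, for all large $j$,

$$|f(x^j)-f_\infty|^\vartheta\le C\|\nabla_{\mathcal I_j}f(x^j)\|\le Cr_j.$$

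With (26) and $r_j\to0$, this gives $R_j^\vartheta\le Cr_j$ for large $j$. If some $R_j$ vanishes, the sequence is eventually constant. Otherwise, by concavity,

$$r_j\le C\,\frac{R_j-R_{j+1}}{R_j^\vartheta}\le\frac C{1-\vartheta}\big(R_j^{1-\vartheta}-R_{j+1}^{1-\vartheta}\big).$$

Summing over $j$ shows that $\sum_j\|x^{j+1}-x^j\|<\infty$. □
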